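\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bx}{\operatorname{Box}}

\begin{document}

\title{Sequential Nonatomic Games and their Large Finite Counterparts:
General Spaces and Approximate Subgame Perfection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the link between finite-horizon nonatomic games with bounded payoffs and their large finite counterparts. Suppose the data are setwise continuous in the population distribution at the equilibrium path, uniformly in a player's own state and action. Then, on arbitrary measurable spaces, a measurable equilibrium policy is $\epsilon$-optimal at every history whose state distribution is near that path, even against fully informed coalitions comprising a small fraction of the players. For compact spaces and continuous data, we approximate every nonatomic equilibrium by the outcome of a subgame-perfect $\epsilon$-equilibrium. One finite-memory strategy, which observes moments of the population, serves all large numbers of players. For stationary discounted games such perfection can fail. With finite spaces, we give a condition on the dynamics that is necessary and sufficient for it to hold under all compatible continuous payoffs, once each player is given one extra binary choice.

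\medskip
\noindent{\bf Keywords:} Nonatomic Game; Mean Field Game; Setwise Convergence; Subgame Perfection
\end{abstract}

\section{Introduction}\label{s-intro}

An equilibrium of a sequential nonatomic game (NG) tells a player how to act from the date and his own state alone. The main result of Yang \cite[Theorem 2]{Y1} is that such a policy is an $\epsilon$-equilibrium of the corresponding $n$-player game for large $n$. That theorem has two limitations. The state and action spaces must be countable and uniformly discrete, a restriction whose removal is posed there as an open problem. Also, regret is bounded only on average over a belief about the other players, and only for deviations that ignore those players. We remove both limitations and identify obstacles to going further.

Theorem~\ref{t-main} allows arbitrary measurable spaces. It needs no continuity of payoffs, transitions or policy in a player's own state or action. Its continuity requirement concerns the population distribution, at the equilibrium path and in the setwise sense. The conclusion holds at each history whose state distribution lies in a fixed neighborhood of the path, and play leaves these neighborhoods with exponentially small probability. Deviators may see everything and form coalitions of size $\delta n$. This contains Yang's theorem. It also leads to an exact answer to his question (Theorem~\ref{t-reach}): under his own continuity assumptions, discreteness of the action space can be dropped, whereas uniform discreteness of the state space is necessary.

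Far from the equilibrium path, a policy that ignores the population need not be nearly optimal. Theorem~\ref{t-perfect} shows that NG equilibria are nevertheless all one needs there. For compact spaces and continuous data, we assemble finitely many of them into a strategy that is $\epsilon$-optimal after \emph{every} history of \emph{every} sufficiently large game, and whose outcome approximates any prescribed NG equilibrium. No uniqueness, monotonicity or short horizon is assumed.

In stationary discounted games the first result survives but the second does not. For finite spaces, Theorem~\ref{t-stat} isolates the obstacle in a condition that involves neither payoffs nor the discount factor. It yields a game with four states and two actions whose strict stationary equilibrium cannot be approximated by subgame-perfect $\epsilon$-equilibria. The dynamics of that game also disprove Conjecture~1 of \cite{Y1}.

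Dynamic pricing, the application that motivates \cite{Y1}, illustrates the gain. Inventories and prices may now be real numbers, and pricing rules may jump at inventory thresholds. A firm's demand may depend on the fraction of rivals who undercut it, even when many rivals charge the same price.

Section~\ref{s-lit} reviews earlier work, and Sections~\ref{s-ng} and~\ref{s-fin} set up the games. Section~\ref{s-env} controls the environments, Section~\ref{s-main} gives the main transient result, and Section~\ref{s-cond} examines its conditions. Sections~\ref{s-perf} and~\ref{s-stat} treat perfection and stationarity. Section~\ref{s-end} concludes. Proofs are in the appendices.

\section{Literature Survey}\label{s-lit}

Static NGs go back to Schmeidler \cite{Sch} and Mas-Colell \cite{MC}. Jovanovic and Rosenthal \cite{JR} introduced the sequential model and proved existence of equilibria. For large static games, Kalai \cite{Ka} proved ex post stability with exponentially high probability, and Gradwohl and Reingold \cite{GR} studied tolerance of faulty players. Our Theorem~\ref{t-main} gives dynamic versions of these two properties.

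The closest results beyond \cite{Y1} obtain general spaces by assuming more continuity. Yang \cite{Y2} requires the data and the equilibrium policy to be uniformly continuous in the individual state, in a probabilistic sense, and bounds the average gain from one-period deviations. Saldi, Ba\c{s}ar and Raginsky \cite{SBR} assume continuous data, compact actions and a modulus of total-variation type for the transitions. They work through weakly continuous policies and obtain an ex ante bound for Markov deviations. Unlike us, they permit unbounded costs. Djete and Touzi \cite{DT} make the bound uniform over players' own initial states, in one-period and diffusion models under Lipschitz conditions. Yardim, Goldman and He \cite{YGH} give rates and lower bounds for finite Lipschitz games.

Setwise topologies and measurable controls appear for nondegenerate diffusions in Carmona and Lacker \cite{CL} and Lacker \cite{La1,La2}, where Girsanov's theorem is available. Our kernels need not be mutually absolutely continuous. We instead pull test functions back through the dynamics, a standard device for interacting particle systems; see Del Moral \cite{DM}.

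As for optimality at all histories, H\"ofer, Soner and Y{\i}lmaz \cite{HSY} link finite-player and mean-field Markov perfect equilibria for finite state spaces and short horizons, where these are unique. We know of no published result that covers every equilibrium of a general compact game. Our notion of perfection is that of Mailath, Postlewaite and Samuelson \cite{MPS}. Re-solving a limit model when the state strays is an idea from model predictive control. The negative half of Theorem~\ref{t-stat} is a contagion argument in the tradition of Rubinstein \cite{Ru} and Burdzy, Frankel and Pauzner \cite{BFP}, with the shocks supplied by the finite population itself.

\section{The Nonatomic Game}\label{s-ng}

\subsection{Primitives and Equilibria}

The state space $S$ and action space $X$ are measurable spaces, and $U=S\times X$. The set $\cP(A)$ of probabilities on $A$ carries the $\sigma$-field generated by evaluations. We write $p(h)=\int h\,dp$. In period $t=1,\dots,\bar t$, a player with state and action $u\in U$ who faces the environment $\tau\in\cP(U)$ earns $f_t(u,\tau)\in[-1,1]$. His next state has law $g_t(u,\tau|\cdot)$. Both maps are jointly measurable. A policy $\chi$ is a kernel from $S$ to $X$. Put
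\[
g_t\varphi(u,\tau)=\int\varphi(s')\,g_t(u,\tau|ds'),\qquad
\chi h(s)=\int h(s,x)\,\chi(s|dx),
\]
and define $\sigma\otimes\chi\in\cP(U)$ by $(\sigma\otimes\chi)(h)=\sigma(\chi h)$.

An initial distribution $\sigma_1$ and policies $\chi=(\chi_t)$ generate the path
\begin{equation}\label{e-path}
\tau_t=\sigma_t\otimes\chi_t,\qquad
\sigma_{t+1}(\varphi)=\tau_t\bigl(g_t\varphi(\cdot,\tau_t)\bigr).
\end{equation}
Starting from $V_{\bar t+1}=0$, let $Q_t=f_t+g_tV_{t+1}$ and $V_t=\chi_t[Q_t(\cdot,\tau_t)]$. We call $\chi$ an \emph{equilibrium} from $\sigma_1$ if
\begin{equation}\label{e-eq}
Q_t(s,x,\tau_t)\le V_t(s)\qquad\text{for all }t,s,x.
\end{equation}
This is the Markov equilibrium of \cite{Y1}.

\subsection{Two Kinds of Continuity}

A \emph{box} around $p\in\cP(A)$ is a set
\[
\bx(p;F,r)=\{p'\in\cP(A):|p'(h)-p(h)|<r\text{ for all }h\in F\},
\]
where $r>0$ and $F$ is a finite family of measurable functions $A\to[-1,1]$. Boxes generate the topology of setwise convergence. If $A$ is metric and the members of $F$ are continuous, we call the box \emph{continuous}. Continuous boxes generate the weak topology. For separable $A$, that topology is metrized by the Prohorov metric $\rho$.

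We use the following two assumptions separately.

\begin{assumption}\label{a-set}
For every $t$, bounded measurable $\varphi$ on $S$ and $\eta>0$, there is a box $M$ around $\tau_t$ such that, for all $u\in U$ and $\tau\in M$,
\[
|f_t(u,\tau)-f_t(u,\tau_t)|\le\eta,\qquad
|g_t\varphi(u,\tau)-g_t\varphi(u,\tau_t)|\le\eta .
\]
\end{assumption}

\begin{assumption}\label{a-cpt}
The spaces $S$ and $X$ are compact metric, and $f_t$ and $g_t$ are jointly continuous for the weak topologies.
\end{assumption}

Assumption~\ref{a-cpt} is the setting of \cite{JR}. Assumption~\ref{a-set} allows, for example, uniformly continuous dependence on the rank $\tau\{x'<x\}$ of a real action $x$, although ranks are not weakly continuous. Indeed, finitely many points $x_i$ cut the line into open intervals of small $\tau_t$-mass, and a box controlling the sets $\{x'<x_i\}$ and $\{x'\le x_i\}$ controls all ranks.

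\section{The $n$-player Game}\label{s-fin}

Let $L(a)$ be the empirical distribution of a vector $a$. If the profile of states and actions in period $t$ is $u\in U^n$, player $m$ earns $f_t(u_m,L(u_{-m}))$. The next states are conditionally independent with laws $g_t(u_m,L(u_{-m})|\cdot)$. We call $L(u),L(u_{-1}),\dots,L(u_{-n})$ the \emph{realized environments}.

A period-$t$ history is any sequence $H=(u_1,\dots,u_{t-1},s_t)$ of past profiles followed by a current multi-state $s_t\in S^n$. It need not be reachable. A strategy is a kernel from histories to actions, and players randomize independently. Let $J_m(H)$ be player $m$'s expected payoff from $H$ onward. His \emph{regret} at $H$ is the supremum of the increases in $J_m(H)$ obtainable by changing his strategy. A profile is a \emph{perfect $\epsilon$-equilibrium} if all regrets at all histories are at most $\epsilon$.

We also allow deviations by a coalition $C$. In each period the other players draw their prescribed actions. The members of $C$ then choose jointly, knowing the history and those actions.

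\begin{definition}\label{d-secure}
A profile is $(\epsilon,\delta)$-secure at $H$, with values $w_1,\dots,w_n$, if under every deviation by a possibly empty coalition $C$ with $|C|\le\delta n$,
\[
J_m(H)\le w_m+\epsilon/2\quad\text{for all }m,\qquad
J_m(H)\ge w_m-\epsilon/2\quad\text{for all }m\notin C.
\]
\end{definition}

We always take $n\ge1/\delta$. Security then bounds every regret at $H$ by $\epsilon$. It also says that a small coalition can neither gain more than $\epsilon$ for any member nor cost any outsider more than $\epsilon$.

\section{Control of Aggregate Environments}\label{s-env}

The obstacle to general spaces noted in \cite{Y1} is the comparison of product measures as the number of factors grows. We avoid that comparison. To control finitely many moments of tomorrow's population, it suffices to control finitely many moments of today's. Call a policy $\chi$ \emph{continuous} if $\chi h$ is continuous for every bounded continuous $h$.

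\begin{proposition}\label{p-step}
(i) Let $M$ be a box containing $\sigma\otimes\chi$. There are a box $N$ around $\sigma$ and $\delta,c>0$ such that the following holds for all large $n$. If $L(s)\in N$ and the players outside a coalition of size at most $\delta n$ use $\chi$, then all realized environments lie in $M$ with probability at least $1-e^{-cn}$. If $M$ and $\chi$ are continuous, $N$ can be taken continuous.

(ii) Let $N'$ be a box around the measure $\sigma'$ given by $\sigma'(\varphi)=\tau(g_t\varphi(\cdot,\tau))$. Suppose either that Assumption~\ref{a-set} holds and $\tau=\tau_t$, or that Assumption~\ref{a-cpt} holds and $N'$ is continuous. There are $c>0$ and a box $M$ around $\tau$, continuous in the second case, such that the following holds for all large $n$. Given any profile whose realized environments lie in $M$, the next multi-state $s'$ satisfies $L(s')\in N'$ with probability at least $1-e^{-cn}$.
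\end{proposition}

Alternating the two steps backward in time produces the following object.

\begin{definition}\label{d-corr}
A corridor from period $t$ is a sequence $(\chi_k,N_k,M_k)_{k=t}^{\bar t}$ of policies and boxes $N_k\subseteq\cP(S)$, $M_k\subseteq\cP(U)$, together with constants $\delta,c,n_0>0$, having the following property. Let $n\ge n_0$, start in any period $k\ge t$ with $L(s_k)\in N_k$, and let the players outside a coalition of size at most $\delta n$ use $\chi_k,\dots,\chi_{\bar t}$. Then, with probability at least $1-e^{-cn}$, in every period $j\ge k$ we have $L(s_j)\in N_j$ and all realized environments lie in $M_j$.
\end{definition}

\begin{theorem}\label{t-env}
Let $\chi$ generate the path \eqref{e-path}, and let Assumption~\ref{a-set} hold. For any boxes $O_t$ around $\tau_t$, there is a corridor $(\chi_t,N_t,M_t)_{t=1}^{\bar t}$ in which $N_t$ is a box around $\sigma_t$ and $M_t\subseteq O_t$.
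\end{theorem}

The boxes do not depend on $n$. Moreover, \emph{every} point of $N_k$ leads into $N_{k+1}$ with high probability, including points near its boundary. This will keep single players from being pivotal in Section~\ref{s-perf}.

\section{From NG Equilibria to Finite-game Equilibria}\label{s-main}

\subsection{Payoffs along a Corridor}

\begin{proposition}\label{p-pay}
Fix a corridor and $\epsilon>0$, and put $\eta=\epsilon/(8\bar t)$. Let $\tau_k\in\cP(U)$, let $W_k$ be measurable functions on $S$ with $|W_k|\le\bar t+1-k$ for $k\le\bar t+1$, and put $Q_k=f_k+g_kW_{k+1}$. Suppose that, for all periods $k$ of the corridor, all $(s,x)\in U$ and all $\tau\in M_k$,
\begin{gather}
|Q_k(s,x,\tau)-Q_k(s,x,\tau_k)|\le\eta,\label{e-close}\\
Q_k(s,x,\tau_k)\le W_k(s)\le\chi_k[Q_k(\cdot,\tau_k)](s)+\eta.\label{e-opt}
\end{gather}
Then the following holds for all large $n$. Let $H$ be any period-$k$ history with $L(s_k)\in N_k$. Any profile that prescribes the corridor's policies after $H$, until the first period $j$ with $L(s_j)\notin N_j$, is $(\epsilon,\delta)$-secure at $H$ with values $W_k(s_{km})$.
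\end{proposition}

\subsection{The Main Transient Theorem}

Beliefs $\pi_{nt}\in\cP(S^{n-1})$ about the other players \emph{setwise resemble} $\sigma_t$ if $L(s)(A)\to\sigma_t(A)$ in $\pi_{nt}$-probability for every measurable $A\subseteq S$. No independence or symmetry is required.

\begin{theorem}\label{t-main}
Let $S$ and $X$ be arbitrary measurable spaces, and let $\chi$ be an equilibrium from $\sigma_1$ whose path satisfies Assumption~\ref{a-set}. For every $\epsilon>0$ there are boxes $N_t$ around $\sigma_t$ and $\delta,c>0$ such that, for all large $n$:

(i) The profile in which everyone uses $\chi$ is $(\epsilon,\delta)$-secure, with values $V_t(s_{tm})$, at every period-$t$ history with $L(s_t)\in N_t$.

(ii) If the initial states are independent with law $\sigma_1$, then under any deviation by at most $\delta n$ players, $L(s_t)\in N_t$ for all $t$ with probability at least $1-e^{-cn}$.

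Consequently, if $\pi_{nt}$ setwise resembles $\sigma_t$, the supremum over player 1's states and strategies of his $\pi_{nt}$-average gain from period $t$ onward tends to zero.
\end{theorem}

The last sentence is the kind of conclusion obtained in \cite{Y1}, now for all strategies. Parts (i) and (ii) also cover Bayesian updating under any observation structure. By Markov's inequality, a player's posterior probability that $L(s_t)\notin N_t$ exceeds $e^{-cn/2}$ with probability at most $e^{-cn/2}$.

\section{The Conditions in Theorem~\ref{t-main}}\label{s-cond}

In this section $S$ and $X$ are separable metric spaces. Call a game \emph{equicontinuous} if $f_t(u,\tau)$ and $g_t(u,\tau)$ are continuous at every $\tau$, uniformly in $u$, with Prohorov metrics on $\cP(U)$ and $\cP(S)$. These are Assumptions 1 and 2 of \cite{Y1}. Beliefs \emph{weakly resemble} $\sigma_t$ if $\rho(L(s),\sigma_t)\to0$ in $\pi_{nt}$-probability. An equilibrium \emph{transfers} under given beliefs if the last conclusion of Theorem~\ref{t-main} holds for every $t$, with deviations restricted to sequences of policies. A metric space is \emph{uniformly discrete} if distances between distinct points are bounded away from zero.

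In these terms, Yang's theorem says that equilibria of equicontinuous games transfer under weakly resembling beliefs when both $S$ and $X$ are uniformly discrete.

\begin{theorem}\label{t-reach}
Let $S$ and $X$ be separable metric spaces with $|X|\ge2$.

(i) Every equilibrium of every equicontinuous game on $(S,X)$ transfers under all weakly resembling beliefs if and only if $S$ is uniformly discrete.

(ii) If beliefs $\pi_{n1}$ do not setwise resemble $\sigma_1$, then some equicontinuous one-period game has an equilibrium from $\sigma_1$ that satisfies Assumption~\ref{a-set} and does not transfer under them.
\end{theorem}

Thus the condition on beliefs in Theorem~\ref{t-main} is exact. Nor can Assumption~\ref{a-set} simply be replaced by Assumption~\ref{a-cpt}, even if one may choose the equilibrium.

\begin{proposition}\label{p-none}
There is a two-period game satisfying Assumption~\ref{a-cpt}, and an initial law $\sigma_1$ from which it has equilibria, with the following property. Whichever equilibrium the $n$ players use, starting from independent states with law $\sigma_1$, a fixed alternative policy gives one player an expected gain tending to $1$.
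\end{proposition}

\section{Equilibrium after Every History}\label{s-perf}

We now work under Assumption~\ref{a-cpt}. A \emph{distributional equilibrium} from $(t,\sigma)$ is a sequence $\tau_t,\dots,\tau_{\bar t}$ with two properties. First, its state marginals satisfy $\sigma_t=\sigma$ and the second equation of \eqref{e-path}. Second, each $\tau_k$ is concentrated on $\{(s,x):Q_k(s,x,\tau_k)=W_k(s)\}$, where
\begin{equation}\label{e-bell}
W_{\bar t+1}=0,\qquad Q_k=f_k+g_kW_{k+1},\qquad W_k(s)=\max_xQ_k(s,x,\tau_k).
\end{equation}
These functions are continuous. The path of any equilibrium in the sense of \eqref{e-eq} is a distributional equilibrium. By Jovanovic and Rosenthal \cite[Theorem 1]{JR}, a distributional equilibrium exists from every $(t,\sigma)$.

\begin{theorem}\label{t-perfect}
Let Assumption~\ref{a-cpt} hold, let $(\tau_t)$ be any distributional equilibrium from $(1,\sigma_1)$, and let $\epsilon>0$. There are a strategy $\zeta$ independent of $n$, a weak neighborhood $N_1$ of $\sigma_1$, and $\delta,c>0$ such that, for all large $n$:

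(i) The profile in which everyone uses $\zeta$ is $(\epsilon,\delta)$-secure at every history. In particular, it is a perfect $\epsilon$-equilibrium.

(ii) If $L(s_1)\in N_1$, the values at $s_1$ are $W_1(s_{1m})$. With probability at least $1-e^{-cn}$, even if $\delta n$ players deviate, $\zeta$ then prescribes one fixed sequence of continuous policies and $\rho(L(u_t),\tau_t)<\epsilon$ for all $t$.

(iii) The memory of $\zeta$ takes finitely many values and is updated from finitely many moments $L(s_t)(h)$, with $h$ continuous. Mixed actions depend only on the date, the memory and the player's own state.
\end{theorem}

The strategy keeps a finite library of corridors, each built around a smoothed NG equilibrium. It follows one corridor until the population leaves it, and then selects another that contains the current distribution. Proposition~\ref{p-none} shows why the policies must be modified.

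Compactness cannot just be omitted. Take one period, $S=\{0,1\}$, $X=\mathbb N$ and $f_1(s,x,\tau)=\tau\{s'=1\}\,\tau\{x'<x\}$. This game meets the assumptions of \cite{Y1}, and every policy is an equilibrium from $\delta_0$. When all states equal $1$, some player expects at most $1/2$, while a large integer earns him nearly $1$. So there is no perfect $\epsilon$-equilibrium for $\epsilon<1/2$.

\section{The Stationary Case}\label{s-stat}

Now let the horizon be infinite, with time-independent $f$ and $g$ and a discount factor $\alpha\in(0,1)$. Payoffs and regrets at a history are discounted to the date of that history. Let $T(\chi)\sigma$ be the state distribution that follows $\sigma$ under $\chi$. A pair $(\chi,\sigma)$ is \emph{invariant} if $T(\chi)\sigma=\sigma$. For such a pair put $\tau=\sigma\otimes\chi$, let $V$ be the value of $\chi$ against the constant environment $\tau$, and put $Q=f+\alpha gV$. The pair is a \emph{stationary equilibrium} if $Q(s,x,\tau)\le V(s)$ for all $s,x$. The next statement extends \cite[Theorem 4]{Y1}.

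\begin{corollary}\label{c-stat}
Let $(\chi,\sigma)$ be a stationary equilibrium on arbitrary measurable spaces, with Assumption~\ref{a-set} holding at $\tau$. For every $\epsilon>0$ there are $\delta>0$ and a box $N$ around $\sigma$ such that, for all large $n$, the profile in which everyone uses $\chi$ is $(\epsilon,\delta)$-secure at every history with $L(s_t)\in N$.
\end{corollary}

\subsection{When Perfection Is Possible}

For the rest of this section, $S$ and $X$ are finite and $g$ is continuous. Write $\|p-p'\|=\max_A|p(A)-p'(A)|$. Call $x$ \emph{supported} at $s$ if $\chi(s|\{x\})>0$.

A stationary equilibrium is \emph{perfectly implementable} if, for every $\epsilon\in(0,1)$ and all large $n$, some perfect $\epsilon$-equilibrium satisfies
\begin{equation}\label{e-impl}
\Prob\bigl(\|L(u_t)-\tau\|>\epsilon\bigr)\le\epsilon\qquad\text{for every }t\le1/\epsilon
\end{equation}
when the initial states are independent with law $\sigma$. The profile may be asymmetric and may depend on $n$ and on the entire history.

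\begin{definition}\label{d-hold}
An invariant pair $(\chi,\sigma)$ is holdable if, for every $\eta>0$ and all large $n$, there are a set $K\subseteq S^n$ with $\sigma^n(K)\ge1-\eta$ and mixed actions $\xi_1(s),\dots,\xi_n(s)$ for each $s\in K$ such that:

(H1) each $\xi_m(s)$ gives probability at least $1-\eta$ to actions supported at $s_m$;

(H2) $\|n^{-1}\sum_m\delta_{s_m}\times\xi_m(s)-\tau\|\le\eta$;

(H3) if any one player takes any action at $s$ and the others use $\xi(s)$, the next multi-state lies in $K$ with probability at least $1-\eta$.
\end{definition}

A corridor may widen from one period to the next, whereas the set $K$ must lead back into itself.

A converse needs players to have something to decide: with a single action, every profile is perfect. We therefore define the \emph{flagged model}, with states $(s,y)\in S\times\{0,1\}$ and actions $(x,b)\in X\times\{0,1\}$. The component $s$ moves according to $g$, unaffected by anyone's flags, and the next value of $y$ is $b$. The \emph{lift} of $(\chi,\sigma)$ is $\chi^\circ(s,y)=\chi(s)\times\delta_0$ and $\sigma^\circ=\sigma\times\delta_0$.

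\begin{theorem}\label{t-stat}
Let $S$ and $X$ be finite, $g$ continuous, $\alpha\in(0,1)$, and $(\chi,\sigma)$ invariant.

(i) If the pair is holdable, it is perfectly implementable, by stationary Markov strategies, for every continuous payoff that makes it a stationary equilibrium. The same is true of its lift in the flagged model.

(ii) If the pair is not holdable, some continuous payoff in the flagged model makes its lift a stationary equilibrium that is not perfectly implementable. In this equilibrium every unsupported action is strictly suboptimal.
\end{theorem}

\subsection{Examples on Both Sides}

\begin{proposition}\label{p-ex}
(i) An invariant pair is holdable if there are a norm $|\cdot|$, a number $\lambda<1$ and policies $\chi_p$ for $p$ near $\sigma$, with $\chi_p\to\chi=\chi_\sigma$ as $p\to\sigma$, such that $|T(\chi_p)p-\sigma|\le\lambda|p-\sigma|$.

(ii) Let $S=\{0,1\}$, let $X$ be a singleton, and let $g(u,\tau)$ be the state marginal of $\tau$. The uniform distribution $\sigma$ is invariant, but the pair is not holdable. For $n\ge3$, every invariant law of the $n$-player chain is concentrated on $(0,\dots,0)$ and $(1,\dots,1)$.
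\end{proposition}

Part (i) covers locally contracting dynamics, and unstable dynamics that small feedback can make contracting. In part (ii), each player copies the state of a randomly chosen opponent. Theorem~\ref{t-stat} turns this into a game with four states and two actions that has a strict stationary equilibrium which is not perfectly implementable. Theorem~\ref{t-perfect} nevertheless applies to each of its finite-horizon truncations.

Conjecture 1 of \cite{Y1} asserts that, for equicontinuous transitions, any invariant $\sigma$ is weakly resembled by some invariant laws of the $n$-player chains. Part (ii) is a counterexample.

\section{Concluding Remarks}\label{s-end}

With a finite horizon, setwise continuity lets an NG equilibrium be used unchanged near its path. Compactness and weak continuity let it be smoothed and completed to a perfect $\epsilon$-equilibrium. In finite stationary games, the guarantee of such a completion is governed by holdability. We have assumed bounded payoffs throughout, and have not bounded the number of players required or the size of the library in Theorem~\ref{t-perfect}. We also leave open a characterization of perfect implementability for one fixed stationary payoff.

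\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{s-env}}

By Hoeffding's inequality, the average of $n$ independent variables in $[-1,1]$ differs from its mean by $a$ or more with probability at most $2e^{-na^2/2}$. Also, if $|h|\le1$, then
\begin{equation}\label{e-one}
|L(u)(h)-L(u_{-m})(h)|\le2/n.
\end{equation}
Constant factors in front of exponentials are absorbed by decreasing $c$ and taking $n$ larger.

\begin{proof}[Proof of Proposition~\ref{p-step}]
(i) Choose $\bx(\sigma\otimes\chi;F,r)\subseteq M$, where $F$ is the family defining $M$. Put
\[
N=\bx(\sigma;\{\chi h:h\in F\},r/4),\qquad\delta=r/8,
\]
and let $n\ge8/r$. Obtain $\tilde u$ from $u$ by replacing the coalition's actions with fresh independent draws from $\chi$. Given $s$, the coordinates of $\tilde u$ are independent, and $\E L(\tilde u)(h)=L(s)(\chi h)$. Outside an event of probability $2|F|e^{-nr^2/32}$, every $h\in F$ therefore satisfies
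\[
|L(\tilde u)(h)-(\sigma\otimes\chi)(h)|<r/4+r/4.
\]
Passing from $\tilde u$ to $u$ changes the integral by at most $2\delta=r/4$, however the coalition chose. Deleting one coordinate changes it by at most $r/4$ more, by \eqref{e-one}. So all realized environments lie in $M$. The continuity claim follows from the definition of $N$.

(ii) Write $N'=\bx(\sigma';\Phi,r)$. Choose a box $M$ around $\tau$ such that, for $\tau'\in M$ and $\varphi\in\Phi$,
\[
\sup_u|g_t\varphi(u,\tau')-g_t\varphi(u,\tau)|\le r/4,\qquad
|(\tau'-\tau)(g_t\varphi(\cdot,\tau))|<r/4.
\]
The first requirement can be met by Assumption~\ref{a-set}, and the second itself defines a box. In the compact case $g_t\varphi$ is uniformly continuous on $U\times\cP(U)$, so a continuous box meets both.

Given a profile $u$ whose realized environments lie in $M$, the mean of $L(s')(\varphi)$ is $n^{-1}\sum_mg_t\varphi(u_m,L(u_{-m}))$. This is within $r/4$ of $L(u)(g_t\varphi(\cdot,\tau))$, and hence within $r/2$ of $\sigma'(\varphi)$. The next states are conditionally independent. Thus $L(s')\notin N'$ has probability at most $2|\Phi|e^{-nr^2/8}$.
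\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-env}]
Start with $N_{\bar t+1}=\cP(S)$. Given a box $N_{t+1}$ around $\sigma_{t+1}$, take $M_t$ from Proposition~\ref{p-step}(ii), and shrink it to a box around $\tau_t$ inside $O_t$. Then take $N_t$ from Proposition~\ref{p-step}(i). Use the smallest of the finitely many constants $\delta$ and $c$. From any starting period, the probability that one of the remaining steps is the first to fail is at most $2\bar te^{-cn}$.
\end{proof}

\section{Proofs of Section~\ref{s-main}}

\begin{proof}[Proof of Proposition~\ref{p-pay}]
Fix a coalition $C$ and its deviation. Suppose first that the other players use the corridor's policies even after an exit. Conditioning on the period-$j$ profile and telescoping gives
\begin{equation}\label{e-tele}
J_m(H)-W_k(s_{km})=\sum_{j=k}^{\bar t}\E\bigl[Q_j(u_{jm},L(u_{j,-m}))-W_j(s_{jm})\bigr].
\end{equation}
We have $|Q_j|\le\bar t$. By \eqref{e-close} and Definition~\ref{d-corr}, replacing $L(u_{j,-m})$ with $\tau_j$ changes each summand by at most $\eta+2\bar te^{-cn}$. After the replacement, each summand is nonpositive by \eqref{e-opt}. If $m\notin C$, his action has conditional law $\chi_j(s_{jm})$, so each summand is also at least $-\eta$. Both inequalities of Definition~\ref{d-secure} thus hold with error $2\bar t\eta+2\bar t^{\,2}e^{-cn}$.

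Now take any profile as in the statement, with the same deviation. The two laws of play agree on the event of no exit, which has probability at least $1-e^{-cn}$. Expected payoffs therefore differ by at most $2\bar te^{-cn}$. The total error is at most $\epsilon/4+4\bar t^{\,2}e^{-cn}$, which is below $\epsilon/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Take $W_t=V_t$. Then \eqref{e-opt} follows from \eqref{e-eq} and the definition of $V_t$. Assumption~\ref{a-set}, with $\varphi=V_{t+1}$, gives boxes $O_t$ on which \eqref{e-close} holds. Theorem~\ref{t-env} and Proposition~\ref{p-pay} give (i). For (ii), Hoeffding's inequality makes $L(s_1)\notin N_1$ exponentially unlikely, and Definition~\ref{d-corr} does the rest.

Finally, bounded measurable functions are uniform limits of simple functions. Setwise resemblance therefore gives $L(s_{t,-1})(h)\to\sigma_t(h)$ in probability for each $h$ defining $N_t$. By \eqref{e-one}, the probability of $L(s_t)\in N_t$ tends to one, uniformly in $s_{t1}$. The gain from any deviation is at most $\epsilon$ on this event and at most $2\bar t$ off it. Since $\epsilon$ was arbitrary, the last claim follows.
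\end{proof}

\section{Proofs of Section~\ref{s-cond}}

\begin{proof}[Proof of Theorem~\ref{t-reach}]
Fix distinct $x^0,x^1\in X$ and a continuous $\beta:X\to[0,1]$ with $\beta(x^i)=i$. We regard $\beta$ also as a function on $U$. In the examples, last-period transitions are constant.

(i) Suppose distinct points of $S$ are at least $d_0>0$ apart. If $p,p'\in\cP(S)$ and $\rho(p,p')<r<d_0$, then $|p(A)-p'(A)|\le r$ for every $A$, because $A$ equals its $r$-neighborhood. Hence weak resemblance implies setwise resemblance. Every Prohorov ball in $\cP(U)$ contains a box around its center, so equicontinuity also implies Assumption~\ref{a-set}. Theorem~\ref{t-main} applies.

Conversely, suppose $S$ is not uniformly discrete. There are sequences with $d(a_k,b_k)\to0$ such that $A=\{a_k:k\ge1\}$ contains no $b_k$. If $S$ has a non-isolated point, take every $a_k$ to be that point. Otherwise, in a sequence of pairs of distinct points with distances tending to zero, each point occurs only finitely often, and we pass to pairwise disjoint pairs.

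Choose distinct states $c_k$ and an irrational $p\in(0,1)$. Put $\phi_k(\tau)=\min\{1,k|\tau(\beta)-p|\}$. Let $\bar t=2$, $f_1=0$, $f_2=\mathbf 1_A(s)$ and
\[
g_1(c_k,x^1,\tau)=\phi_k(\tau)\delta_{a_k}+(1-\phi_k(\tau))\delta_{b_k}.
\]
All other state-action pairs move to $b_1$. The game is equicontinuous, since
\[
\rho\bigl(g_1(c_k,x^1,\tau),g_1(c_k,x^1,\tau')\bigr)\le\min\{d(a_k,b_k),\,k|\tau(\beta)-\tau'(\beta)|\}.
\]
Let every player always choose $x^1$ with probability $p$, and $x^0$ otherwise. From any $\sigma_1$ we have $\phi_k(\tau_1)=0$ and $Q_1(\cdot,\tau_1)=0$, so this is an equilibrium. Take the beliefs $\sigma_t^{n-1}$. In the $n$-player game, a player at $c_k$ gains $(1-p)\E\phi_k(L(u_{-1}))$ by choosing $x^1$. Since $L(u_{-1})(\beta)$ is rational, this gain tends to $1-p$ as $k\to\infty$, for every $n$. The equilibrium does not transfer.

(ii) Choose $A$ for which $\E|L(s_{-1})(A)-\sigma_1(A)|$ does not tend to zero under the beliefs. Let $a(s)=x^1$ on $A$ and $a(s)=x^0$ elsewhere, and put
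\[
f_1(s,x,\tau)=\mathbf 1\{x\ne a(s)\}\,|\tau(\beta)-\sigma_1(A)|.
\]
This game is equicontinuous and satisfies Assumption~\ref{a-set}. The policy $a$ is an equilibrium, since all payoffs vanish in its environment. Interchanging $x^0$ and $x^1$ gains exactly the above expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-none}]
Let $S=[-1,1]$ and $X=\{-1,1\}$, and let $\sigma_1$ be uniform on $\{-1,1\}$. Write $\bar s(\tau)$ and $\bar x(\tau)$ for the mean state and action. Let $g_2$ be constant, and put
\[
f_1=0,\qquad g_1(u,\tau)=\delta_{\bar s(\tau)},\qquad f_2(s,x,\tau)=x\,(s-\bar x(\tau))/2.
\]
Then $\sigma_2=\delta_0$. If $\bar x(\tau_2)\ne0$, the only optimal action at state $0$ has the opposite sign, a contradiction. So the equilibria are exactly the policies that, in period 2, mix equally at $0$ and choose the sign of $s$ elsewhere.

In the $n$-player game let $Z=\sum_ms_{1m}$, so that $s_{2m}=(Z-s_{1m})/(n-1)$. With probability tending to one, $|Z|\ge2$, and then everyone chooses the sign of $Z$. On this event player 1 gains $1-|s_{21}|$ by choosing the sign opposite to his state. Since $s_{21}\to0$ in probability and payoffs are bounded, his expected gain tends to $1$.
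\end{proof}

\section{Proofs of Section~\ref{s-perf}}

\begin{lemma}\label{l-smooth}
Let $S$ and $X$ be compact metric, let $q$ be continuous on $U$, and put $W(s)=\max_xq(s,x)$. Let $\tau$ have state marginal $\sigma$ and be concentrated on $\{q=W\}$. For every continuous box $M$ around $\tau$ and every $\eta>0$, some continuous policy $\chi$ satisfies $\sigma\otimes\chi\in M$ and $\chi q\ge W-\eta$ on all of $S$.
\end{lemma}

\begin{proof}
For continuous $h$, let $\omega_h(r)$ be the supremum of $|h(s,x)-h(s',x)|$ over all $x$ and $d(s,s')\le r$. It tends to zero with $r$. Take a finite continuous partition of unity $(w_i)$ on $S$ whose supports $S_i$ are nonempty and have diameter at most $r$. Pick $s_i\in S_i$. If $\sigma(w_i)>0$, let $\nu_i$ be the action marginal of $w_i(s)\tau(ds,dx)/\sigma(w_i)$. Otherwise let $\nu_i$ be a point mass at a maximizer of $q(s_i,\cdot)$. The policy $\chi(s)=\sum_iw_i(s)\nu_i$ is continuous.

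Each $\nu_i$ is concentrated on the compact set of actions that are optimal at some point of $S_i$. For such an action $x$ and any $s\in S_i$, we have $q(s,x)\ge W(s)-2\omega_q(r)$. Hence $\chi q\ge W-2\omega_q(r)$. Moreover, for continuous $h$, both $\tau(h)$ and $(\sigma\otimes\chi)(h)$ are within $\omega_h(r)$ of $\sum_i\sigma(w_i)\,\nu_i(h(s_i,\cdot))$. A small enough $r$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-perfect}]
\emph{Step 1: one corridor.} Take a distributional equilibrium $(\tau_k)_{k\ge t}$ from any $(t,\sigma)$, with $W_k$ and $Q_k$ as in \eqref{e-bell}. Let $\eta=\epsilon/(8\bar t)$ and $N_{\bar t+1}=\cP(S)$. Given a continuous box $N_{k+1}$ around $\sigma_{k+1}$, take a continuous box $M_k$ around $\tau_k$ from Proposition~\ref{p-step}(ii). Shrink it so that \eqref{e-close} holds and $\rho(\cdot,\tau_k)<\epsilon$ on it. This is possible because $Q_k$ is uniformly continuous.

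Lemma~\ref{l-smooth}, with $q=Q_k(\cdot,\tau_k)$, gives a continuous policy $\chi_k$ that satisfies \eqref{e-opt} and $\sigma_k\otimes\chi_k\in M_k$. Proposition~\ref{p-step}(i) then gives a continuous box $N_k$ around $\sigma_k$. By the union bound used for Theorem~\ref{t-env}, this backward construction yields a corridor. It satisfies the hypotheses of Proposition~\ref{p-pay}, and $\sigma\in N_t$.

\emph{Step 2: the library.} Equilibria exist from every $(t,\sigma)$. For each $t$, the initial boxes from Step 1 therefore form an open cover of the compact space $\cP(S)$. Choose a finite subcover and list the corresponding corridors. At the head of the period-1 list, add the corridor of the prescribed equilibrium, and let $N_1$ be its initial box. There are finitely many corridors in all, so we may use common constants $\delta,c$ and a common threshold for $n$.

\emph{Step 3: the strategy.} The memory of $\zeta$ is the name of the active corridor. In period 1, activate the first listed corridor whose initial box contains $L(s_1)$. In period $k>1$, keep the active corridor if its period-$k$ state box contains $L(s_k)$. Otherwise activate the first corridor on the period-$k$ list whose initial box contains $L(s_k)$. Then use the active corridor's period-$k$ policy. This measurable rule does not involve $n$, and it satisfies (iii).

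At every period-$k$ history, all players compute the same active corridor, and its state box contains $L(s_k)$. The profile follows that corridor until the first exit. Proposition~\ref{p-pay} gives (i). If $L(s_1)\in N_1$, the prescribed corridor is activated. Proposition~\ref{p-pay} identifies the values, and Definition~\ref{d-corr} gives the rest of (ii).
\end{proof}

\section{Proofs of Section~\ref{s-stat}}

Put $B=1/(1-\alpha)$. Then $|V|,|Q|\le B$ and $\sum_{j\ge0}(j+1)\alpha^j=B^2$.

\begin{proof}[Proof of Corollary~\ref{c-stat}]
Choose $k$ with $\alpha^kB\le\min\{1,\epsilon/8\}$. Consider the game with payoffs $\alpha^{t-1}f$ in periods $t\le k$ and a last payoff $\alpha^kV(s)$ in period $k+1$. Repeating $\chi$ is an equilibrium from $\sigma$, with $V_1=V$, and Assumption~\ref{a-set} holds. Along any play, its total payoffs differ from the infinite discounted ones by at most $2\alpha^kB\le\epsilon/4$. Apply Theorem~\ref{t-main}(i) with $\epsilon/2$ and take $N=N_1$. By stationarity, the conclusion holds at all dates.
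\end{proof}

For finite spaces we use the following consequence of Chebyshev's inequality and $\|L(u)-L(u_{-m})\|\le1/n$.

\medskip\noindent
(F) \emph{If actions are drawn independently given the states, then for each $r>0$ all realized environments are within $r$ of $\E L(u)$ with probability tending to one. The convergence is uniform over multi-states and mixed actions.}

\begin{proof}[Proof of Theorem~\ref{t-stat}(i)]
Fix $\eta$, a large $n$, and $K,\xi$ from Definition~\ref{d-hold}. Form an auxiliary stochastic game in which the players have no choice at $s\in K$, where payoffs and transitions are those induced by $\xi(s)$. Outside $K$ the game is unchanged. By Fink \cite{Fi}, a discounted stochastic game with finitely many players, states and actions has a stationary profile that is an equilibrium from every state. Use such a profile outside $K$, and $\xi$ on $K$. In the original game, no one-period deviation is then profitable outside $K$.

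Start at $s\in K$, number the periods $j=0,1,\dots$, and let player $m$ use any strategy. By (H3), the period-$j$ multi-state is outside $K$ with probability at most $j\eta$. By (H2) and (F), for large $n$ his environment is farther than $2\eta$ from $\tau$ with probability at most $(j+1)\eta$. As in \eqref{e-tele},
\[
J_m-V(s_m)=\sum_{j\ge0}\alpha^j\,\E\bigl[Q(u_{jm},L(u_{j,-m}))-V(s_{jm})\bigr].
\]
Let $\omega(r)$ be the supremum of $|Q(u,\tau')-Q(u,\tau)|$ over all $u$ and $\|\tau'-\tau\|\le r$. Replacing the environment with $\tau$ changes the $j$th expectation by at most $\omega(2\eta)+2B(j+1)\eta$. Afterward, the expectation is nonpositive. If $m$ follows the profile, it is at least $-2B(j+1)\eta$, by (H1) and because $Q(s,x,\tau)=V(s)$ for supported $x$. So regrets on $K$ are at most
\[
\gamma=2B\omega(2\eta)+6B^3\eta.
\]

No one-period deviation therefore gains more than $\gamma$ at any multi-state. Telescoping with the profile's own value function bounds every regret by $B\gamma$. From independent initial states with law $\sigma$, we also have $\Prob(\|L(u_t)-\tau\|>2\eta)\le(t+1)\eta$. For small $\eta$, both $B\gamma\le\epsilon$ and \eqref{e-impl} hold.

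Finally, the lift is holdable. Take the multi-states $(s,y)$ with $s\in K$ and $\sum_my_m\le1$, and the mixed actions $\xi_m(s)\times\delta_0$. They satisfy Definition~\ref{d-hold} with $\eta+1/n$ in place of $\eta$. The preceding argument thus applies to the flagged model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-stat}(ii)]
There is $\eta\in(0,1)$ such that, for infinitely many $n$, no $K,\xi$ satisfy Definition~\ref{d-hold}. We construct a payoff for which implementation would produce them.

\emph{Step 1: the payoff.} Put $\theta=\eta/20$ and $A=15B^3/\alpha$. Choose $\kappa\in(0,1)$ with
\begin{equation}\label{e-kappa}
A\kappa\le\eta,\qquad 2(\kappa+A\kappa^2)/\alpha\le\eta.
\end{equation}
Let $\tau^\circ=\sigma^\circ\otimes\chi^\circ$ and $d(\tau')=\|\tau'-\tau^\circ\|$. Define $h_1=\min\{1,d/\theta\}$, $h_2=\min\{1,(d/\theta-3)^+\}$ and
\[
f=-(1-y)h_1(\tau')+\kappa^2h_2(\tau')-\kappa^3\mathbf 1\{x\text{ unsupported at }s\}-\kappa^4b.
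\]
Dividing $f$ by $3$ would restore the bound $|f|\le1$ without affecting the claim. Thus a raised flag is cheap insurance against a displacement of the population tomorrow, and a large displacement pays everyone a small prize.

At $\tau^\circ$ both $h_i$ vanish. Hence the lift is a stationary equilibrium with $V=0$, and every action outside its support is strictly worse.

Let $\epsilon=\min\{\kappa^4,\theta\}$. Suppose that a perfect $\epsilon$-equilibrium of the $n$-player game satisfies \eqref{e-impl}, with $\tau^\circ$ in place of $\tau$. For a history $H$, let $D(H)=d(\E[L(u)\mid H])$, where $u$ is the current flagged profile under the equilibrium. Call $H$ \emph{calm} if $D(H)\le5\theta$. For large $n$, (F) gives, for all $H$ and $m$,
\begin{equation}\label{e-three}
\begin{aligned}
D(H)>2\theta&\ \Longrightarrow\ \E[h_1(L(u_{-m}))\mid H]\ge1/2,\\
D(H)\le2\theta&\ \Longrightarrow\ \E[h_2(L(u_{-m}))\mid H]\le\kappa^2,\\
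D(H)>5\theta&\ \Longrightarrow\ \E[h_2(L(u_{-m}))\mid H]\ge1/2.
\end{aligned}
\end{equation}
These expectations do not depend on $m$'s current action. Neither does the expectation $Z_m(H)$ of the first two terms of his current payoff. The \emph{safe strategy}, which always takes a supported $x$ and $b=1$, earns at least $Z_m(H)-\kappa^4B$, however the others respond to it.

\emph{Step 2: calm persists in equilibrium.} Let $H'$ be the history following $H$, and let $h_1'$ be the value of $h_1$ that $m$ faces in that next period. His equilibrium payoff at $H$ is at most $Z_m(H)-\alpha\E[(1-b_m)h_1']+\kappa^2B$. Comparison with the safe strategy gives
\[
\alpha\E[(1-b_m)h_1']\le\epsilon+\kappa^4B+\kappa^2B\le3\kappa^2B.
\]
Since $b_m$ is recorded in $H'$, the first line of \eqref{e-three} yields
\[
\E\bigl[(1-b_m)\mathbf 1\{D(H')>2\theta\}\bigr]\le6\kappa^2B/\alpha.
\]
If $H$ is calm, the expected fraction of raised flags is at most $5\theta\le1/4$. For large $n$, the realized fraction exceeds $1/2$ with probability at most $\kappa^2$. Averaging the last display over $m$ therefore gives
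\[
\Prob(D(H')>2\theta\mid H)\le12\kappa^2B/\alpha+\kappa^2\le p,\qquad\text{where }p=13\kappa^2B/\alpha.
\]
By iteration, $j\ge1$ periods after a calm history we have $D>2\theta$ with probability at most $jp$. By the second line of \eqref{e-three}, the expectation of $h_2$ is then at most $(j+1)p$. Let $a_m$ be the probability that $m$'s current $x$ is unsupported. At every calm $H$ we obtain
\begin{equation}\label{e-upper}
J_m(H)\le Z_m(H)-\kappa^3a_m+13\kappa^4B^3/\alpha.
\end{equation}

\emph{Step 3: no single player can disturb it.} Let $H$ be calm. Note that
\[
\epsilon+\kappa^4B+13\kappa^4B^3/\alpha\le A\kappa^4.
\]
Comparing \eqref{e-upper} with the safe strategy gives $a_m\le A\kappa\le\eta$.

Next let $m$ take an arbitrary $x$ together with $b=1$, and use the safe strategy thereafter. Let $q$ be the resulting probability that $H'$ is not calm. By the third line of \eqref{e-three}, he earns at least
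\[
Z_m(H)-\kappa^3-\kappa^4B+\alpha\kappa^2q/2.
\]
Comparison with \eqref{e-upper} gives $\alpha\kappa^2q/2\le\kappa^3+A\kappa^4$. Hence $q\le\eta$ by \eqref{e-kappa}.

\emph{Step 4: the contradiction.} Let $K$ be the set of $s\in S^n$ that occur as the current unflagged multi-state of some calm history. For each $s\in K$ choose one such history, and let $\xi_m(s)$ be the $X$-marginal of $m$'s equilibrium action there. Calmness gives (H2). Step 3 gives (H1), and also (H3), because flags do not affect the law of the next unflagged multi-state.

For large $n$, at an initial history that is not calm, (F) gives $d(L(u_1))>\epsilon$ with probability at least $1/2$. By \eqref{e-impl} with $t=1$, such histories have probability at most $2\epsilon\le\eta$. Thus $\sigma^n(K)\ge1-\eta$.

None of the thresholds on $n$ depended on the equilibrium. Perfect implementability would therefore supply $K,\xi$ for all large $n$, contrary to the choice of $\eta$.
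\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-ex}]
(i) Take $K=\{s:|L(s)-\sigma|\le r\}$ and $\xi_m(s)=\chi_{L(s)}(s_m)$. A small $r>0$ gives (H1) and (H2), and $\sigma^n(K)\to1$ by the law of large numbers. Write $p=L(s)$. By (F), uniform continuity of $g$ and Chebyshev's inequality for the next states, $|L(s')-T(\chi_p)p|\to0$ in probability. This is uniform over $s\in K$ and over the action of one deviator. Since $|T(\chi_p)p-\sigma|\le\lambda r<r$, (H3) follows.

(ii) Every $\sigma$ is invariant. Suppose that $K$ satisfies Definition~\ref{d-hold} for the uniform $\sigma$ and $\eta=1/4$. Choose $s\in K$ with the largest number $k$ of ones. By (H2), $k/n\in[1/4,3/4]$. The next number of ones is a sum of independent Bernoulli variables, with mean
\[
k\,\frac{k-1}{n-1}+(n-k)\,\frac{k}{n-1}=k
\]
and variance at least a constant times $n$. By the Berry--Esseen theorem, it exceeds $k$ with probability $1/2-O(n^{-1/2})$. On that event the multi-state leaves $K$, contradicting (H3) for large $n$.

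Both constant multi-states are absorbing. If $n\ge3$, some state is held by at least two players, and everyone copies that state with positive probability. All nonconstant multi-states are therefore transient and have no mass under an invariant law.
\end{proof}

\end{document}
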